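# Imaginary Errors Add Up: A Short Proof of the Complex-Step Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jongeneel, Yue and Kuhn obtained an $O(n/K)$ rate for a convex zeroth order method that uses one complex function evaluation per iteration. Their proof passes through a smoothed objective, Stokes' theorem, separate bias and variance estimates, and a lemma on implicit recursions. We give a proof that needs none of these. The accumulated regret is appended to the iterate as an extra coordinate, after which one triangle inequality per step yields all three of their bounds, with a smaller leading constant. We also make explicit two conditions that the original argument uses without stating them, and show by examples that the theorem is false without them.

## 1 Introduction

Consider a convex function $f$ on an open convex set $\mathcal D\subseteq\mathbb R^n$ and the problem

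$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x),\tag{1.1}$$

where $\mathcal X$ is either $\mathcal D$ or a non-empty compact convex set $\mathcal K\subset\mathcal D$. We suppose that a minimizer $x^\star$ exists. When $f$ is analytic, $\Im f(x+i\delta u)/\delta$ approximates its derivative in the direction $u$ without subtracting nearby numbers [LM67; ST98]. Jongeneel, Yue and Kuhn [JYK21] built on this the iteration

$$x_{k+1}=\Pi\Big(x_k-\mu\,\frac{n}{\delta_k}\,\Im f(x_k+i\delta_ku_k)\,u_k\Big),\qquad \mu=\frac1{2nL_1}.\tag{1.2}$$

Here $x_0\in\mathcal D$, the directions $u_k$ are independent and uniform on the unit sphere, the parameters $\delta_k>0$ are fixed in advance, and $L_1$ is a Lipschitz constant of $\nabla f$.

In **Algorithm 1**, $\mathcal X=\mathcal D$ and $\Pi$ is the identity. Its iterates are understood to remain in $\mathcal D$, since the method is undefined otherwise. In **Algorithm 2**, $\mathcal X=\mathcal K$ and $\Pi$ is the Euclidean projection onto $\mathcal K$. Our subject is the main convergence result for these algorithms, [JYK21, Theorem 4.2].

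**Notation** The Euclidean norm is $\|\cdot\|$, and $u\sim\mathbb S^{n-1}$ indicates a uniform unit vector. For a random vector $Z$ we write $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$, which is the usual $L^2$ norm. We set

$$R=\|x_0-x^\star\|,\qquad \Delta_K=\sum_{k=0}^{K-1}\delta_k^2,\qquad \bar x_{K-1}=\frac1K\sum_{k=0}^{K-1}x_k.$$

### 1.1 Related work

The proof in [JYK21] follows the smoothing approach of Nesterov and Spokoiny [NS17]. It identifies the mean of the estimator as the gradient of a smoothed function and then bounds the bias and second moment. This leaves a term proportional to $\delta_k^2\|x_k-x^\star\|$ in the regret. The unknown distances are bounded through [SRB11, Lemma 1] and substituted back.

Several ingredients of our proof are known. Dvurechensky, Gorbunov and Gasnikov [DGG21] and Kozak et al. [Koz+23] avoid smoothing by treating a difference quotient as a directional derivative with a bounded error. The latter obtain a distance recursion with both multiplicative and additive errors [Koz+23, Lemma 5.1]. Our Lemma 4.1, on a step with an exact directional derivative, is a standard computation in the spirit of [NS17].

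The closest argument we know is that of Combettes and Pesquet [CP15, Theorem 2.5]. They compare an inexact random step with an exact one by the triangle inequality, deduce that the iterates are bounded, and then return to squared distances to sum the progress. We make the same comparison but merge the two passes. Working with the square root of an energy is also a classical device; see for instance the strongly convex case in [SRB11, Proposition 3].

### 1.2 Considerations on the hypotheses

The following assumption, taken from [JYK21], holds throughout.

**Assumption 1.1** (Regularity)**.** *The convex function $f$ extends holomorphically to $\mathcal D+i(-\bar\delta,\bar\delta)^n$ for some $\bar\delta\in(0,1)$. On $\mathcal D$, its gradient and Hessian are Lipschitz with constants $L_1>0$ and $L_2>0$. All $\delta_k$ lie in $(0,\bar\delta)$.*

Read literally, [JYK21, Theorem 4.2] assumes nothing more, and in that form it is false. Its proof uses two further properties.

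1. *Stationarity.* It invokes $\|\nabla f(x)\|^2\le2L_1(f(x)-f(x^\star))$, which requires $\nabla f(x^\star)=0$. This is automatic for Algorithm 1. For Algorithm 2 it cannot be dropped (Example 5.1). To our recollection the journal version of [JYK21] adds this condition, and we claim no novelty for it.
2. *A uniform remainder.* It applies a Taylor estimate with the same constant at every iterate. For Algorithm 2 we need no such hypothesis. For Algorithm 1 it cannot be dropped (Example 5.3), so we state it as condition (4.2).

The constants must also be allowed to depend on the problem instance (Example 5.4).

**Contribution** We prove all three bounds of [JYK21, Theorem 4.2], for both algorithms and the same stepsize, under the conditions that the original proof uses. The leading constant improves from $2$ to $4/3$, and two error terms disappear. The proof consists of a one-variable Taylor expansion, the expansion of one square, and the triangle inequality. As a supplement, we show that on $\mathbb R^n$ condition (4.2) holds automatically, with an absolute constant, when $\sum_k\delta_k^4$ is small.

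**Structure** Sections 2–4 contain the complete proof. Section 5 gives the counterexamples, Section 6 records a remaining question, and the Appendix proves the supplement.

## 2 Preliminaries

We need two standard facts. First, for $u\sim\mathbb S^{n-1}$ the matrix $\mathbb E[uu^{\mathsf T}]$ is invariant under orthogonal conjugation and has trace one. Hence

$$\mathbb E[uu^{\mathsf T}]=I_n/n.\tag{2.1}$$

Second, for $x,y\in\mathcal D$ we have $\nabla f(x)-\nabla f(y)=H(x-y)$, where $H$ is the average of $\nabla^2f$ over the segment from $y$ to $x$. Since $0\preceq H\preceq L_1I_n$, we have $H^2\preceq L_1H$, and so

$$\|\nabla f(x)-\nabla f(y)\|^2\le L_1\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{2.2}$$

## 3 The error of the imaginary oracle

We compare the oracle with the directional derivative, one direction at a time:

$$e_\delta(x,u):=\frac{\Im f(x+i\delta u)}{\delta}-\langle\nabla f(x),u\rangle.$$

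Write $\partial_u=\sum_ju^{(j)}\partial_{z_j}$. For $A\subseteq\mathcal D$ and $0<\rho<\bar\delta$, let

$$M(A,\rho):=\sup\big\{|\partial_u^3f(x+itu)|:\ x\in A,\ u\in\mathbb S^{n-1},\ 0\le t\le\rho\big\}.$$

**Lemma 3.1** (Oracle error)**.** *For $x\in A$, $u\in\mathbb S^{n-1}$ and $0<\delta\le\rho$,*

$$|e_\delta(x,u)|\le\tfrac16M(A,\rho)\,\delta^2.$$

*If $A$ is compact, then $M(A,\rho)$ is finite, and it is at most $2L_2$ for all small enough $\rho$.*

*Proof.* Let $\varphi(t)=\Im f(x+itu)$. The derivatives of $f$ are real on $\mathcal D$, so $\varphi(0)=\varphi''(0)=0$ and $\varphi'(0)=\langle\nabla f(x),u\rangle$. As $|\varphi'''|\le M(A,\rho)$ on $[0,\rho]$, Taylor's theorem gives the estimate. For compact $A$, the supremum is that of a uniformly continuous function on a compact set, and this function is at most $L_2$ when $t=0$. □

## 4 Convex optimization

Alongside $x_{k+1}$, consider the point that an exact directional derivative would produce from $x_k$:

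$$y_k:=\Pi\Big(x_k-\frac1{2L_1}\langle\nabla f(x_k),u_k\rangle u_k\Big).$$

Since $\Pi$ is non-expansive,

$$\|x_{k+1}-y_k\|\le\frac{|e_{\delta_k}(x_k,u_k)|}{2L_1}.\tag{4.1}$$

**Lemma 4.1** (Progress of the exact step)**.** *If $\nabla f(x^\star)=0$, then*

$$\mathbb E\big[\|y_k-x^\star\|^2\mid x_k\big]+\frac3{4nL_1}\big(f(x_k)-f(x^\star)\big)\le\|x_k-x^\star\|^2.$$

*Proof.* Put $d=x_k-x^\star$ and $g=\nabla f(x_k)$. The map $\Pi$ is non-expansive and fixes $x^\star$, and $u_k$ is independent of $x_k$. Expanding the square and using (2.1) gives

$$\mathbb E\big[\|y_k-x^\star\|^2\mid x_k\big]\le\|d\|^2-\frac{\langle g,d\rangle}{nL_1}+\frac{\|g\|^2}{4nL_1^2}.$$

Now $\|g\|^2\le L_1\langle g,d\rangle$ by (2.2), and $\langle g,d\rangle\ge f(x_k)-f(x^\star)$ by convexity. □

**Theorem 4.2** (Convergence rate of both algorithms)**.** *Let Assumption 1.1 hold, let $\nabla f(x^\star)=0$, and let $K\ge1$. For Algorithm 1, let $C$ be any constant such that*

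$$\|e_{\delta_k}(x_k,u_k)\|_{\rm rms}\le CL_2\delta_k^2\qquad\text{for }0\le k<K.\tag{4.2}$$

*For Algorithm 2, define $C$, independently of $K$ and $\{\delta_k\}$, by*

$$CL_2=\max\Big\{\tfrac16M\big(\mathcal K\cup\{x_0\},\bar\delta/2\big),\ 8L_1\operatorname{diam}(\mathcal K)/\bar\delta^2\Big\}<\infty.$$

*Then*

$$\mathbb E[f(\bar x_{K-1})-f(x^\star)]\le\frac1K\sum_{k=0}^{K-1}\mathbb E[f(x_k)-f(x^\star)]\le\frac{4nL_1}{3K}\Big(R+\frac{CL_2}{2L_1}\Delta_K\Big)^2.\tag{4.3}$$

*In particular, the following bounds hold.*

*(i) For arbitrary $\delta_k\in(0,\bar\delta)$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E[f(x_k)-f(x^\star)]\le\frac{4nL_1R^2}{3K}+\frac{4CnL_2R\,\Delta_K}{3K}+\frac{C^2nL_2^2\Delta_K^2}{3L_1K}.$$

*(ii) For $\delta_k\equiv\delta$,*

$$\mathbb E[f(\bar x_{K-1})-f(x^\star)]\le\frac{4nL_1R^2}{3K}+\frac43CnL_2\delta^2R+\frac{C^2nL_2^2K\delta^4}{3L_1}.$$

*(iii) For $\delta_k=\delta/(k+1)$,*

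$$\mathbb E[f(\bar x_{K-1})-f(x^\star)]\le\frac{2n}{3K}\Big(\sqrt{2L_1}\,R+\frac{\pi^2C}{6}\,\frac{\delta^2L_2}{\sqrt{2L_1}}\Big)^2.$$

*Proof.* For both algorithms and all $k<K$,

$$\|x_{k+1}-y_k\|_{\rm rms}\le\frac{CL_2}{2L_1}\delta_k^2.\tag{4.4}$$

For Algorithm 1 this follows from (4.1) and (4.2). For Algorithm 2 it follows from (4.1) and Lemma 3.1 if $\delta_k\le\bar\delta/2$. If $\delta_k>\bar\delta/2$, the right side of (4.4) is at least $\operatorname{diam}(\mathcal K)$, and both points lie in $\mathcal K$.

Now append the accumulated regret to the iterate as coordinate $n+1$:

$$S_k:=\frac3{4nL_1}\sum_{j=0}^{k-1}\mathbb E[f(x_j)-f(x^\star)]\ge0,\qquad \Phi_k:=\big\|\big(x_k-x^\star,\sqrt{S_k}\big)\big\|_{\rm rms}.$$

After taking expectations, Lemma 4.1 reads $\|(y_k-x^\star,\sqrt{S_{k+1}})\|_{\rm rms}\le\Phi_k$. The triangle inequality therefore gives

$$\Phi_{k+1}\le\big\|\big(y_k-x^\star,\sqrt{S_{k+1}}\big)\big\|_{\rm rms}+\|x_{k+1}-y_k\|_{\rm rms}\le\Phi_k+\frac{CL_2}{2L_1}\delta_k^2.\tag{4.5}$$

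Since $\Phi_0=R$, all these quantities are finite, and

$$\sqrt{S_K}\le\Phi_K\le R+\frac{CL_2}{2L_1}\Delta_K.$$

Squaring proves the second inequality of (4.3), and the first is Jensen's inequality. Expanding the square gives (i). Parts (ii) and (iii) follow from $\Delta_K=K\delta^2$ and $\Delta_K\le\pi^2\delta^2/6$, respectively. □

Parts (i)–(iii) imply inequalities (4.3)–(4.5) of [JYK21]. In the notation used there, one may take

$$C_1=C_a=\tfrac43C,\qquad C_2=\tfrac23C^2,\qquad C_3=C_4=0,\qquad C_b=\tfrac13C^2,\qquad C_c=\tfrac{\pi^2}6C.$$

For small parameters these constants are absolute. For Algorithm 2, Lemma 3.1 gives (4.4), and hence the theorem, with $C=1/3$ once $\sup_k\delta_k$ is small enough. For Algorithm 1 on $\mathbb R^n$, Proposition A.1 gives $C=1/3$ once $\sum_k\delta_k^4$ is small enough. If $R>0$ and $\delta_k=\delta/(k+1)$ with $\delta$ sufficiently small, then in both cases the bracket in (4.3) is at most $2R$. Thus

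$$K\ge\frac{16\,nL_1R^2}{3\epsilon}$$

iterations guarantee an expected gap of at most $\epsilon$.

## 5 Counterexamples

These examples justify the qualifications in Section 1.2. Each objective is entire and satisfies Assumption 1.1 with $\mathcal D=\mathbb R^n$. Each contradiction applies equally to the bounds as written in [JYK21].

### 5.1 A non-stationary minimizer

**Example 5.1** (Linear objective on a square)**.** Let $f(x)=x^{(1)}+x^{(2)}$ and $\mathcal K=[0,1]^2$, with $x_0\in\mathcal K$ and the valid constants $L_1=L_2=1$. The oracle is exact and $x^\star=0$. The projection acts coordinatewise and is monotone, so

$$f(x_{k+1})\ge x_{k+1}^{(1)}\ge\Pi_{[0,1]}\Big(-\tfrac12\big(u_k^{(1)}+u_k^{(2)}\big)u_k^{(1)}\Big).$$

The right side is non-negative, and it is positive on the arc $0<u_k^{(1)}<-u_k^{(2)}$. Its mean is therefore some $\gamma>0$ independent of $k$. Hence $\mathbb E[f(\bar x_{K-1})-f(x^\star)]\ge\gamma(K-1)/K$, and (iii) fails for every choice of constants.

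A similar failure of a projected two-point method is observed numerically in [ZT24, Section 5.2].

**Remark 5.2** (What survives without stationarity)**.** Consider Algorithm 2 with $x_0\in\mathcal K$ and an arbitrary minimizer $x^\star$ over $\mathcal K$. Put $\sigma^2=\|\nabla f(x^\star)\|^2/(2nL_1^2)$. In the proof of Lemma 4.1, inequality (2.2) and $\langle\nabla f(x^\star),d\rangle\ge0$ give $\|g\|^2\le2L_1\langle g,d\rangle+2\|\nabla f(x^\star)\|^2$. The lemma then holds with $\mu$ in place of $3/(4nL_1)$ and with $\sigma^2$ added on the right. Applying (4.5) with $S_k=\mu\sum_{j<k}\mathbb E[f(x_j)-f(x^\star)]+(K-k)\sigma^2$ yields

$$\frac1K\sum_{k=0}^{K-1}\mathbb E[f(x_k)-f(x^\star)]\le\frac{2nL_1}{K}\Big(\sqrt{R^2+K\sigma^2}+\frac{CL_2}{2L_1}\Delta_K\Big)^2.$$

### 5.2 Growth off the real axis

For $n=1$ the directions $u=\pm1$ give the same update, so both algorithms are deterministic.

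**Example 5.3** (Divergence of Algorithm 1)**.** Let $f(z)=z^2/2+\alpha h(z)$ with $h(z)=e^{-z^2}\cos(z^4)$. Every derivative of $h$ is bounded on $\mathbb R$, so we can fix $\alpha>0$ with $1/2\le f''\le2$ on $\mathbb R$. Then $x^\star=0$ and $f(x)-f(0)\ge x^2/4$. With $L_1=2$, Algorithm 1 is $x_{k+1}=T_k(x_k)$, where

$$T_k(x)=\frac34x-\frac\alpha{4\delta_k}\Im h(x+i\delta_k).$$

Fix any $\delta\in(0,\bar\delta)$ and either of the schedules (ii) and (iii). We show that some initial point has a divergent orbit.

Write $2h=e^{w_+}+e^{w_-}$ with $w_\pm=-z^2\mp iz^4$. At $z=x+it$,

$$\Re w_\pm=(x^2-t^2)(\pm4xt-1),\qquad \partial_x\Im w_+=-(4x^3-12xt^2+2t).$$

Let $m\ge\max\{2,1/\delta\}$, $a_k=m(k+1)$ and $I_k=[a_k,a_k+1]$. For $x\in I_k$ and $t=\delta_k$ we have $x\ge2$, $t<1$ and $xt\ge1$. Consequently

$$\Re w_+\ge3(a_k^2-1),\qquad \Re w_-\le0,\qquad \partial_x\Im w_+\le-8.$$

The phase of $e^{w_+}$ thus makes a full turn on $I_k$. It follows that $T_k(x)-\frac34x$ takes on $I_k$ both a value at least $B_k$ and a value at most $-B_k$, where $B_k=\frac\alpha8(e^{3(a_k^2-1)}-1)$.

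Choose $m$ so large that $B_k\ge2a_k+1$ for every $k$. Then $T_k$ takes on $I_k$ a negative value and a value at least $a_{k+1}+1$, so $T_k(I_k)\supseteq I_{k+1}$. The sets $\{x_0:x_k\in I_k\text{ for all }k\le N\}$ are therefore non-empty, compact and nested.

For $x_0$ in their intersection, $\bar x_{K-1}\ge K$, and the gap is at least $K^2/4$. The right sides of (i)–(iii) are $O(K)$ for any fixed constants, so the bounds fail.

**Example 5.4** (The constants depend on the instance)**.** For $\omega\ge2$, let $f(x)=x^2/2+\omega^{-3}\cos(\omega x)$ and $\mathcal K=[-1,1]$. Here $x^\star=0$ and $f''\ge1/2$, and we may take $L_1=2$ and $L_2=1$. With $x_0=\pi/(2\omega)$ and $\delta=\omega^{-1/2}$,

$$x_1=\Pi\Big(\frac34x_0+\frac{\sinh\sqrt\omega}{4\omega^{5/2}}\Big)=1$$

for large $\omega$. The gap at $\bar x_1$ is then at least $1/16$. With constants independent of $\omega$, the bounds for $K=2$ would tend to zero as $\omega\to\infty$.

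## 6 Future work

For Algorithm 1 on $\mathbb R^n$, Proposition A.1 removes condition (4.2) for all $K$ when $\delta_k=\delta/(k+1)$ and $\delta$ is small. For a constant parameter it does so only while $K\delta^4$ is small, which includes the regime where bound (ii) is small. We have not determined whether, for fixed $f$ and $x_0$ and sufficiently small $\delta$, bound (ii) holds for all $K$ under Assumption 1.1 alone.

## A Appendix

The following result is not used in the proof of Theorem 4.2. Its pathwise descent estimate is of the type found in [Koz+23, Proposition 4.3].

**Proposition A.1** (Uniformity for small parameters)**.** *Let Assumption 1.1 hold with $\mathcal D=\mathbb R^n$, and let $f$ attain its minimum. There is $\eta>0$, independent of $K$ and $\{\delta_k\}$, such that Algorithm 1 satisfies (4.2) with $C=1/3$ whenever $\sum_{k<K}\delta_k^4\le\eta$.*

*Proof.* Let $A=\{x:f(x)\le f(x_0)+1\}$, and let $W$ be the linear span of all gradients of $f$. Translations by vectors of $W^\perp$ preserve $f$. By the identity theorem they also preserve its holomorphic extension. Hence $M(A,\rho)=M(A\cap W,\rho)$, and $W$ contains a minimizer $\hat x$.

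We claim that the closed convex set $A\cap W$ is bounded. Otherwise it contains a ray $\{\hat x+tv:t\ge0\}$ with $0\ne v\in W$. A convex function bounded above on a ray is non-increasing along it, so $f$ equals its minimum on this ray. By analyticity it does so on the whole line. For every $x$ and every $t\in\mathbb R$, convexity then gives

$$f(\hat x)\ge f(x)+\langle\nabla f(x),\hat x+tv-x\rangle.$$

This forces $\langle\nabla f(x),v\rangle=0$ for all $x$, so $v\in W^\perp$, a contradiction.

By Lemma 3.1 there is thus $\rho\in(0,\bar\delta)$ with $M(A,\rho)\le2L_2$. Set $\eta=\min\{\rho^4,54L_1/L_2^2\}$, so that $\delta_k\le\rho$ for $k<K$.

Suppose that $k<K$ and $x_k\in A$. Then $e=e_{\delta_k}(x_k,u_k)$ satisfies $|e|\le L_2\delta_k^2/3$. With $s=\langle\nabla f(x_k),u_k\rangle+e$, the update is $x_{k+1}=x_k-su_k/(2L_1)$. Since $\nabla^2f\preceq L_1I_n$,

$$f(x_{k+1})-f(x_k)\le-\frac{s(s-e)}{2L_1}+\frac{s^2}{8L_1}=\frac{4se-3s^2}{8L_1}\le\frac{e^2}{6L_1}\le\frac{L_2^2\delta_k^4}{54L_1}.$$

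These upper bounds sum to at most one over $k<K$. By induction, $x_0,\dots,x_K\in A$ for every choice of directions, and (4.2) follows with $C=1/3$. □
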